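# Mathematical Programs with Equilibrium Constraints: A Short Proof of the Enhanced Fritz John Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Väth proved enhanced Fritz John conditions for local minima of finite-dimensional mathematical programs with equilibrium constraints (MPECs) whose data are continuously differentiable. We give a short proof of their theorem in full. It minimizes one unconstrained function for each $k\in\mathbb N$, sets a gradient equal to zero, and passes to the limit. No slack variables, normal cones, subdifferentials, theorems of the alternative or variational principles are used. Under MPEC generalized quasinormality, the same argument gives the known local error bound and, for locally Lipschitz objectives, the known exact penalty result.

**Key Words:** Mathematical programs with equilibrium constraints, Enhanced Fritz John conditions, M-stationarity, Error bound, Exact penalization.

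## 1 Introduction

This paper is concerned with the MPEC

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& G_i(x)\ge 0,\ H_i(x)\ge 0,\ G_i(x)H_i(x)=0\quad \forall i=1,\dots,q.
\end{aligned}\tag{1}
$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$ are continuously differentiable, except that less is required of $f$ in Section 4.

Fritz John conditions whose multipliers have the signs of M-stationarity were obtained by Ye [13]. Kanzow and Väth [8, Theorem 3.1] enhanced them by a sequence of points which improve the objective and violate the constraints in the directions indicated by the multipliers. Their proof follows the quadratic penalty approach of McShane [10] and of Bertsekas and Ozdaglar [2]. It moves the complementarity constraints into an abstract set by means of slack variables, and then works with the Fréchet normal cone of that set.

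Later work extended the result with tools from variational analysis. Ye and Zhang [14] allow nonsmooth data, and Guo, Ye and Zhang [4] treat geometric constraints in Banach spaces by Ekeland's principle. Mehlitz [11] derives a related sequential condition from a quadratic penalty and the limiting calculus. There are also elementary proofs of neighbouring statements. Haeser and dos Santos [5] give a brief quadratic penalty proof of the multiplier rule for convex cone constraints, and Harder [6] proves M-stationarity under a Guignard-type constraint qualification. Neither paper contains the enhanced conditions for (1).

Our proof rests on two observations.

1. Treat $f(x)\le f(x^*)-1/k$ as one more constraint, and minimize the Euclidean norm of the violation plus $\|x-x^*\|^2$. A single inequality then gives both convergence of the minimizers $x^k$ and descent of $f$. The multipliers appear as unit vectors.
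2. After passing to a subsequence and renaming functions, we have $G(x^k)\le H(x^k)$. This ordering supplies a differentiable function to which Fermat's rule applies. It also yields the M-stationarity signs, because $H_i(x^k)<0$ forces $G_i(x^k)<0$.

The general devices used here are classical. Shifting the objective value is Clarke's idea [3], and its Euclidean form is familiar from optimal control [9]. Hiriart-Urruty [7] showed that a coercive perturbation can replace Ekeland's principle in finite dimensions. Bounding a distance function from above at a nearest point is standard, cf. [12], and normalized residuals serve as multipliers in Benko, Červinka and Hoheisel [1]. Our contribution is to combine these devices with the ordering in observation 2, so that only differential calculus remains. The theorems themselves are known.

Section 2 introduces the residuals. Section 3 proves the enhanced Fritz John conditions, and Section 4 applies the argument to exact penalization. Section 5 compares the proof with earlier ones, and Section 6 concludes.

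**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\operatorname{dist}_X$ is the Euclidean distance to a set $X$. We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. For vectors, these operations and all inequalities are meant componentwise.

## 2 Background Material

Let $X$ be the feasible set of (1). For $x^*\in X$, put

$$
\begin{aligned}
I_g&:=\{i\mid g_i(x^*)=0\}, & I_{00}&:=\{i\mid G_i(x^*)=H_i(x^*)=0\},\\
I_{0+}&:=\{i\mid G_i(x^*)=0<H_i(x^*)\}, & I_{+0}&:=\{i\mid G_i(x^*)>0=H_i(x^*)\}.
\end{aligned}
$$

For a multiplier $u=(\lambda,\mu,\gamma,\nu)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^q\times\mathbb R^q$, we abbreviate

$$
D(x,u):=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)-\sum_{i=1}^q\gamma_i\nabla G_i(x)-\sum_{i=1}^q\nu_i\nabla H_i(x).
$$

We measure infeasibility by the continuous function

$$
\rho(x):=\Big(\|g(x)_+\|^2+\|h(x)\|^2+\sum_{i=1}^q\varphi\big(G_i(x),H_i(x)\big)\Big)^{1/2},
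\qquad \varphi(a,b):=\min\{a^2+b_-^2,\ a_-^2+b^2\}.
$$

Here $\varphi(a,b)$ is the squared distance from $(a,b)$ to the union of the two nonnegative half-axes. Thus $\rho(x)=0$ if and only if $x\in X$. We also use the residual of the single branch $G(x)=0$, $H(x)\ge0$, namely

$$
r(x):=\big(g(x)_+,\ h(x),\ -G(x),\ H(x)_-\big).
$$

**Lemma 2.1.**

*(a) We have $\rho(x)\le\|r(x)\|$ for all $x$, with equality if $G(x)\le H(x)$.*

*(b) The function $\frac12\|r\|^2$ is differentiable, and its gradient at $x$ is $D(x,r(x))$.*

**Proof.** (a) By definition, $\varphi(a,b)\le a^2+b_-^2$. Equality holds for $a\le b$, since then $(a^2+b_-^2)-(a_-^2+b^2)=a_+^2-b_+^2\le0$.

(b) The derivatives of $\frac12t_+^2$ and $\frac12t_-^2$ are $t_+$ and $-t_-$, respectively. Apply the chain rule. □

## 3 The Enhanced Fritz John Conditions for MPECs

The following is Theorem 3.1 of [8].

**Theorem 3.1.** *Let $f,g,h,G,H$ be continuously differentiable, and let $x^*$ be a local minimum of (1). Then there exist $\alpha\ge0$ and $u=(\lambda,\mu,\gamma,\nu)$ with the following properties.*

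*(i) $\alpha\nabla f(x^*)+D(x^*,u)=0$.*

*(ii) $\lambda\ge0$, $\lambda_i=0$ for $i\notin I_g$, $\gamma_i=0$ for $i\in I_{+0}$, and $\nu_i=0$ for $i\in I_{0+}$. For each $i\in I_{00}$, either $\gamma_i>0,\ \nu_i>0$ or $\gamma_i\nu_i=0$.*

*(iii) $(\alpha,u)\ne0$.*

*(iv) If $u\neq0$, there is a sequence $x^k\to x^*$ such that, for all $k$ and $i$, we have $f(x^k)<f(x^*)$ and*

$$
\begin{aligned}
\lambda_i>0&\ \Rightarrow\ \lambda_ig_i(x^k)>0, &\qquad \mu_i\ne0&\ \Rightarrow\ \mu_ih_i(x^k)>0,\\
\gamma_i\ne0&\ \Rightarrow\ \gamma_iG_i(x^k)<0, & \nu_i\ne0&\ \Rightarrow\ \nu_iH_i(x^k)<0.
\end{aligned}\tag{2}
$$

**Proof.** *Step 1: The sequence.* Put $e_k(x):=\big(f(x)-f(x^*)+1/k\big)_+$. The function

$$
\sqrt{e_k(x)^2+\rho(x)^2}+\|x-x^*\|^2 \tag{3}
$$

is continuous and coercive, so it has a global minimizer $x^k\in\mathbb R^n$. Let $s_k$ be the value of the square root at $x^k$. Comparison with $x^*$ gives

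$$
s_k+\|x^k-x^*\|^2\le 1/k .
$$

Since $s_k\ge0$ and $s_k\ge f(x^k)-f(x^*)+1/k$, it follows that

$$
x^k\to x^*\qquad\text{and}\qquad f(x^k)\le f(x^*)-\|x^k-x^*\|^2. \tag{4}
$$

Moreover, $s_k>0$ for large $k$, because $s_k=0$ would make $x^k$ feasible with $f(x^k)<f(x^*)$.

*Step 2: The multipliers.* Pass to a subsequence on which $s_k>0$ and the set $\{i\mid G_i(x^k)>H_i(x^k)\}$ is constant. For the indices in this set, interchange the names of $G_i$ and $H_i$, and of $\gamma_i$ and $\nu_i$. This affects neither $\rho$ nor the assertion, so we may assume

$$
G(x^k)\le H(x^k)\quad\text{for all }k. \tag{5}
$$

By Lemma 2.1(a), replacing $\rho$ with $\|r\|$ in (3) does not decrease that function anywhere and keeps its value at $x^k$. Hence $x^k$ also minimizes the new function. This function is differentiable at $x^k$ because $s_k>0$. By Lemma 2.1(b), the vanishing of its gradient reads

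$$
\alpha_k\nabla f(x^k)+D(x^k,u^k)=2(x^*-x^k),\qquad\text{where}\quad(\alpha_k,u^k):=\frac{\big(e_k(x^k),\,r(x^k)\big)}{s_k}.
$$

The $(\alpha_k,u^k)$ are unit vectors, so a subsequence converges to a unit vector $(\alpha,u)$ with $\alpha\ge0$. This proves (i) and (iii).

*Step 3: The signs.* We have

$$
(\lambda,\mu,\gamma,\nu)=\lim_{k\to\infty}\frac{1}{s_k}\big(g(x^k)_+,\ h(x^k),\ -G(x^k),\ H(x^k)_-\big). \tag{6}
$$

Hence $\lambda\ge0$ and $\nu\ge0$. After discarding finitely many $k$, each nonzero component of $u$ has the same sign as the corresponding component of $r(x^k)$, which is (2).

If $\lambda_i>0$, then $g_i(x^k)>0$, so $i\in I_g$. The set $I_{+0}$ is empty by (5). If $\nu_i>0$, then (2) and (5) give

$$
G_i(x^k)\le H_i(x^k)<0,
$$

so $i\notin I_{0+}$, and $\gamma_i\ge0$ by (6). This proves (ii).

Finally, if $u\ne0$, then $\rho(x^k)=\|r(x^k)\|>0$. Thus $x^k\ne x^*$, and (4) gives $f(x^k)<f(x^*)$. This completes (iv). □

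A feasible point is *M-stationary* if (i) and (ii) hold with $\alpha=1$. The following constraint qualification from [8] is designed to exclude $\alpha=0$.

**Definition 3.2.** *A point $x^*\in X$ satisfies* MPEC generalized quasinormality *if there is no $u\ne0$ which satisfies $D(x^*,u)=0$, condition (ii), and (2) along some sequence $x^k\to x^*$.*

**Corollary 3.3** ([8, Theorem 3.3]). *A local minimum of (1) which satisfies MPEC generalized quasinormality is M-stationary.*

**Proof.** If $\alpha=0$ in Theorem 3.1, then $u$ is a multiplier of the kind excluded by Definition 3.2. Hence $\alpha>0$, and we divide by $\alpha$. □

## 4 Exact Penalization by the Same Argument

The exact penalty theorem of [8] assumes MPEC generalized pseudonormality, which implies quasinormality. The weaker condition is known to suffice, see [14, 1]. We obtain this stronger result by omitting $e_k$ from (3) and changing the centre and the weight of the quadratic term.

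**Theorem 4.1.** *Let $g,h,G,H$ be continuously differentiable, and let $x^*\in X$ satisfy MPEC generalized quasinormality. Then there is $c>0$ such that $\operatorname{dist}_X(y)\le c\,\rho(y)$ for all $y$ near $x^*$.*

**Proof.** Otherwise, there are points $y^k\to x^*$ with $d_k:=\operatorname{dist}_X(y^k)>k\rho(y^k)$. Note that $0<d_k\le\|y^k-x^*\|\to0$. Let $x^k$ minimize the continuous and coercive function

$$
\rho(x)+\frac{\|x-y^k\|^2}{k\,d_k}.
$$

Comparison with $y^k$ gives $\|x^k-y^k\|^2\le k\,d_k\,\rho(y^k)<d_k^2$. Hence $x^k\to x^*$ and $x^k\notin X$, so that $s_k:=\rho(x^k)>0$.

As in Step 2 above, we may assume (5) and replace $\rho$ by $\|r\|$. The unit vectors $u^k:=r(x^k)/s_k$ then satisfy

$$
\|D(x^k,u^k)\|=\frac{2\|x^k-y^k\|}{k\,d_k}<\frac2k .
$$

A subsequence converges to a unit vector $u$ with $D(x^*,u)=0$, and (6) holds. Step 3 derived (2) and (ii) solely from (5), (6) and $x^k\to x^*\in X$. Thus $u$ contradicts quasinormality. □

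Let $F:=\big(g,h,(G_i,H_i)_{i=1}^q\big)$ and $\Lambda:=(-\infty,0]^m\times\{0\}^p\times C^q$, where $C:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$. The two penalty terms considered in [8] are

$$
\pi(x):=\inf_{z\in\Lambda}\|F(x)-z\|_\diamond,\qquad
\tilde\pi(x):=\sum_{i=1}^m g_i(x)_++\sum_{i=1}^p|h_i(x)|+\sum_{i=1}^q\big|\min\{G_i(x),H_i(x)\}\big|,
$$

where $\|\cdot\|_\diamond$ is any norm. The next result contains Theorem 4.5 and Corollary 4.7 of [8].

**Corollary 4.2.** *In the setting of Theorem 4.1, let $x^*$ be a local minimum of (1), and let $f$ be Lipschitz continuous near $x^*$. Then, for all sufficiently large $\sigma$, the point $x^*$ is an unconstrained local minimum of $f+\sigma\rho$, of $f+\sigma\pi$, and of $f+\sigma\tilde\pi$.*

**Proof.** Let $L$ be a local Lipschitz constant of $f$. For $y$ near $x^*$, choose a nearest point $\bar y$ in the closed set $X$. Then $\|\bar y-x^*\|\le2\|y-x^*\|$, so $\bar y$ is also near $x^*$, and

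$$
f(x^*)\le f(\bar y)\le f(y)+L\operatorname{dist}_X(y)\le f(y)+Lc\,\rho(y).
$$

All three penalty terms vanish at $x^*$, so it remains to bound $\rho$ by multiples of $\pi$ and $\tilde\pi$. The first bound follows from the equivalence of norms, since $\rho(x)$ is the Euclidean distance from $F(x)$ to $\Lambda$. For the second, $\varphi(a,b)\le2\min\{a,b\}^2$ gives $\rho\le\sqrt2\,\tilde\pi$. □

## 5 Relations between Old and New Proofs

The table shows what replaces each part of the argument in [8].

| Task | Proof in [8] | Present proof |
|---|---|---|
| Auxiliary problem | $n+2q$ variables, restricted to a ball and a complementarity set | $n$ variables, unconstrained |
| Convergence to $x^*$ | Feasibility and identification of all accumulation points | $\lVert x^k-x^*\rVert^2\le1/k$ |
| First-order condition | Fréchet normal cone of the complementarity set | A gradient is zero |
| Bounded multipliers | Separate rescaling step | Unit vectors by construction |
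| Statement (ii) | Three cases for the slack variables, with error terms | $G_i(x^k)\le H_i(x^k)<0$ |
| Statement (iv) | Further argument to remove the slack variables | Read off from (4) and (6) |
| Error bound | Eleven-case subdifferential formula, sum and chain rules, Ekeland's principle | Steps 1–3 with another quadratic term |

The two observations of Section 1 save different things. Eliminating the slack variables from the quadratic penalty would still leave the ball, the accumulation point argument and the rescaling. These also occur in the short proof [5] for convex cones, and the function (3) removes them. On the other hand, the proofs based on Ekeland's principle, such as [4] and the error bound proof in [1], apply subdifferential calculus to a nonsmooth function. The ordering (5) and Lemma 2.1 remove this step.

It matters that the branch is selected by the points $x^k$. The enhanced conditions for a branch fixed in advance do not imply (ii).

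**Example 5.1.** Let $f(x)=x_2-x_1$, $g(x)=x_1-x_2$, $G(x)=x_1$ and $H(x)=x_2$. Then $X=\{0\}\times[0,\infty)$, and $x^*=0$ is the minimum. The multiplier $(\alpha,\lambda,\gamma,\nu)=(1,0,-1,1)$ has admissible signs for the branch $G=0$, $H\ge0$. Together with $x^k=(1/k,-1/k)$, it satisfies (i), (iii) and (iv), but it violates (ii). Since $G(x^k)>H(x^k)$, this sequence is excluded by (5). ◇

## 6 Final Remarks

For continuously differentiable data in finite dimensions, the enhanced Fritz John conditions follow from three facts: coercive continuous functions attain their minimum, the gradient vanishes at an unconstrained minimum, and the unit sphere is compact. The complementarity structure enters only through Lemma 2.1(a) and the ordering (5). We have not addressed the nonsmooth and infinite-dimensional extensions in [14, 4].

## References

[1] M. Benko, M. Červinka, and T. Hoheisel: *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs.* arXiv:1906.08337.

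[2] D.P. Bertsekas and A.E. Ozdaglar: *Pseudonormality and a Lagrange multiplier theory for constrained optimization.* Journal of Optimization Theory and Applications 114, 2002, pp. 287–343.

[3] F.H. Clarke: *A new approach to Lagrange multipliers.* Mathematics of Operations Research 1, 1976, pp. 165–174.

[4] L. Guo, J.J. Ye, and J. Zhang: *Mathematical programs with geometric constraints in Banach spaces: Enhanced optimality, exact penalty, and sensitivity.* SIAM Journal on Optimization 23, 2013, pp. 2295–2319.

[5] G. Haeser and D.O. dos Santos: *A simple proof of existence of Lagrange multipliers.* arXiv:2402.05335.

[6] F. Harder: *A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints.* arXiv:2011.04474.

[7] J.-B. Hiriart-Urruty: *A short proof of the variational principle for approximate solutions of a minimization problem.* American Mathematical Monthly 90, 1983, pp. 206–207.

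[8] C. Kanzow and A. Väth: *Mathematical programs with equilibrium constraints: Enhanced Fritz John-conditions, new constraint qualifications and improved exact penalty results.* Preprint 292, Institute of Mathematics, University of Würzburg, October 2009.

[9] X. Li and J. Yong: *Optimal Control Theory for Infinite Dimensional Systems.* Birkhäuser, Boston, 1995.

[10] E.J. McShane: *The Lagrange multiplier rule.* American Mathematical Monthly 80, 1973, pp. 922–925.

[11] P. Mehlitz: *Asymptotic stationarity and regularity for nonsmooth optimization problems.* arXiv:2006.09734.

[12] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis.* Springer, Berlin, 1998.

[13] J.J. Ye: *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints.* Journal of Mathematical Analysis and Applications 307, 2005, pp. 350–369.

[14] J.J. Ye and J. Zhang: *Enhanced Karush–Kuhn–Tucker conditions for mathematical programs with equilibrium constraints.* Journal of Optimization Theory and Applications 163, 2014, pp. 777–794.
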